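\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\core}{core}
\title[Approximate reconstruction from corrupted traces]{Approximate trace reconstruction of random strings from a constant number of corrupted traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase and Peres showed that a uniformly random $n$-bit string can be recovered to within edit distance $\ep n$ from a number of deletion traces that is independent of $n$. We show that this remains true when an adversary replaces any fixed fraction less than $1/2$ of the traces by arbitrary strings and also edits all the others. For a fixed deletion probability there is a $\Lambda\le\exp((\log\log(1/\ep))^{3+o(1)})$ such that $\Lambda$ traces suffice, $\ep n/\Lambda$ edits per trace are tolerated, and the failure probability is at most $3e^{-\ep n/\Lambda}$. If only a fixed fraction $\al$ of the traces escape replacement, the same holds with a list of $\lfloor 1/\al\rfloor$ outputs. This list size is optimal, and the edit budget cannot be raised to $\ep n/\mathrm{polylog}(1/\ep)$. The results concern the number of traces, not running time.
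\end{abstract}

\maketitle

\section{Introduction}

A \textit{trace} of $x\in\{0,1\}^n$ with retention probability $p$, or \textit{$p$-trace}, is the subsequence that remains when each bit is kept independently with probability $p$. Trace reconstruction \cite{bkkm} asks how many independent traces are needed to learn $x$. For fixed $p$ and worst-case $x$, the answer is now known to be at most quasipolynomial in $n$ \cite{bvw,oaiupper} and at least $n^{\Omega(\log\log n)}$ \cite{oailower}.

Far fewer traces are needed if $x$ is random and a small error is allowed. Let $d_e(x,y)$ denote the \textit{edit distance}, the least number of insertions and deletions that turn $x$ into $y$. Chase and Peres \cite{cp} proved that $\exp(C(p,\delta)\log^{1/3}(1/\ep))$ traces determine a uniformly random $x$ to within edit distance $\ep n$, with probability $1-\delta$.

Their theorem assumes that every sample is an exact output of the deletion channel applied to $x$. In sequencing, some reads come from the wrong molecule, and the others carry errors that the model does not describe. We show that constantly many traces suffice even when both kinds of error are chosen by an adversary.

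\begin{definition*}
An \textit{$(\al,\eta)$-corruption} of traces $U^{(1)},\dots,U^{(T)}$ of an $n$-bit string is a sequence of binary strings $\vec V=(V^{(1)},\dots,V^{(T)})$ such that $d_e(U^{(t)},V^{(t)})\le\eta n$ for at least $\al T$ values of $t$.

We say that $T$ traces suffice to \textit{$(p,\ep,\delta)$-approximately reconstruct a random $n$-bit string under $(\al,\eta)$-corruption with list size $h$} if some function $F$, taking $T$ strings to a set of at most $h$ strings, has the following property for all $p_1,\dots,p_T\in[p,1]$. Let $x$ be uniform in $\{0,1\}^n$ and let the $U^{(t)}$ be independent $p_t$-traces of $x$. Then, with probability at least $1-\delta$, for \textit{every} $(\al,\eta)$-corruption $\vec V$ the set $F(\vec V)$ contains a string $\widehat x$ with $d_e(x,\widehat x)<\ep n$.
\end{definition*}

Thus the adversary may look at $x$ and at all the traces, and the decoder knows only a lower bound on the retention probabilities. The setting of \cite{cp} is $\al=h=1$, $\eta=0$, $p_t=p$.

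Our bounds are expressed through the worst-case problem for strings of length about $\log(1/\ep)$. Write $\Tr_p(z)$ for a $p$-trace of $z$, and put
$$\lam:=\lceil\log_2(2/\ep)\rceil,\qquad D(m,p):=\max_{u\ne v,\ |u|=|v|\le m}\ \frac1{d_{\rm TV}(\Tr_p(u),\Tr_p(v))}.$$

\begin{theorem}\label{main}
There is an absolute constant $C$, and for each $\al\in(0,1]$ a constant $C_\al$, such that the following holds. Let $p,\ep\in(0,1)$ and
$$\Lambda:=C_\al\exp\big(C\log^2(\lam/p)\big)\,D(C\lam,p/24)^C.$$
For all $n\ge1$ and $T\ge\Lambda$, $T$ traces suffice to $(p,\ep,3e^{-\ep n/\Lambda})$-approximately reconstruct a random $n$-bit string under $(\al,\ep/\Lambda)$-corruption with list size $\lfloor1/\al\rfloor$.
\end{theorem}

For fixed $p$ and $\al$, the worst-case bound of \cite{oaiupper} (see Section \ref{related}) gives
$$\Lambda\le\exp\big((\log\log(1/\ep))^{3+o(1)}\big)\qquad(\ep\to0).$$
So, for small $\ep$ and large $n$, fewer traces than in \cite{cp} produce a single string within $\ep n$ of $x$ even if $49\%$ of them are forged and each of the rest suffers $\ep^{1+o(1)}n$ edits. For fixed $\ep$ and $\al$, the trivial bound $D(m,p)\le p^{-m}$ gives $\Lambda\le\exp(O(\log^2(1/p)))$ as $p\to0$.

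Theorem \ref{main} says nothing when $\ep n\le\Lambda$. For fixed $p$ and $\al$ it covers $\ep$ as small as $n^{-1+c}$, for any $c>0$, but it does not cover exact reconstruction. Our decoder uses exhaustive search.

The next theorem shows that the corruption cannot be made much stronger.

\begin{theorem}\label{limits}
There are absolute constants $\ep_0,p_0,c>0$ with the following property. Fix $p\in(0,1)$, $\ep\in(0,\ep_0]$, and $\al,\eta,T,h$. Suppose that, for each $n$, $T$ traces suffice to $(p,\ep,\delta_n)$-approximately reconstruct a random $n$-bit string under $(\al,\eta)$-corruption with list size $h$.
\begin{enumerate}
\item[(a)] If $h<\lfloor1/\al\rfloor$ and $\lfloor1/\al\rfloor$ divides $T$, then $\liminf\delta_n\ge\al$.
\item[(b)] If $\eta\ge5\ep\lam^2/D(\lam/2,p)$, then $\delta_n\to1$.
\item[(c)] If $p\le p_0$ and $\eta\ge\exp(-c\log^2(1/p))$, then $\delta_n\to1$.
\end{enumerate}
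\end{theorem}

For fixed $p$ and $\al$, let $\eta^*(\ep)$ be the supremum of the edit rates at which some constant number of traces achieves accuracy $\ep n$ with list size $\lfloor 1/\al\rfloor$ and $\delta_n\to0$. Theorems \ref{main} and \ref{limits}, with \cite{oaiupper,oailower}, give
$$\ep\exp\big(-(\log\lam)^{3+o(1)}\big)\le\eta^*(\ep)\le\ep\,\lam^{-\Omega(\log\log\lam)}.$$

Theorem \ref{main} comes from a statement about a single trace. The Bhattacharyya coefficient of two measures on a countable set is $\BC(\mu,\nu):=\sum_u\sqrt{\mu(u)\nu(u)}$.

\begin{theorem}\label{separation}
There is an absolute constant $C$ such that the following holds. Let $p,\ep\in(0,1)$, let $\Lambda_0:=\exp(C\log^2(\lam/p))\,D(C\lam,p/12)^C$, and suppose $\ep n\ge\Lambda_0$. There is a set $\mc T\subseteq\{0,1\}^n$ of density at least $1-2e^{-\ep n/\Lambda_0}$ such that all $x,y\in\mc T$ with $d_e(x,y)\ge\ep n$ satisfy
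$$\BC\big(\Tr_p(x),\Tr_p(y)\big)\le\exp\big(-d_e(x,y)/\Lambda_0\big).$$
\end{theorem}

In Section \ref{coded} we also obtain codes of rate close to $1$ that can be decoded exactly from constantly many corrupted traces.

\section{Related Work}\label{related}

Let $M(m,p)$ be the number of $p$-traces needed to reconstruct every $m$-bit string with probability $2/3$. For fixed $p$, Chase \cite{chase} proved $M\le\exp(\wt O(m^{1/5}))$, and Burudgunte, Valiant, and Wang \cite{bvw} proved the first quasipolynomial bound. The preprints \cite{oailower,oaiupper} show that, for fixed $p\in(0,1)$ and $m\to\infty$,
$$m^{\Omega(\log\log m)}\le M(m,p)\le\exp\big(O((\log m)^3(\log\log m)^6)\big).$$
The same estimates hold for $D$. Indeed, subadditivity of total variation gives $D(m,p)\le3\max_{j\le m}M(j,p)$, and pairwise tests with Hoeffding's inequality give $M(m,p)=O(mD(m,p)^2)$. We use these results only to evaluate $D$; the proofs of our theorems do not depend on them. The bound of \cite{chase} already makes $\Lambda$ smaller than the number of traces in \cite{cp}.

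Exact reconstruction of random strings was studied in \cite{hmpw,pz,hppz}. Rubinstein \cite{rub} reduced it to a shifted worst-case problem of logarithmic length and obtained the bound $\exp(\wt O(\log^{1/5}n))$. His shifted problem allows a vanishing fraction of false samples. In the other direction, McGregor, Price, and Vorotnikova \cite{mpv} derived average-case lower bounds from hard short strings that occur inside a random one. Theorem \ref{limits}(b) uses their idea.

Approximate reconstruction was studied by Davies, R\'acz, Rashtchian, and Schiffer \cite{drrs}. For random strings and small deletion probability, Chakraborty, Das, and Krauthgamer \cite{cdk} analyzed three traces, and Chen, De, Lee, Servedio, and Sinha \cite{cdlss} found nearly matching bounds on the error from few traces. Mixtures of several random strings were treated in \cite{bcss}. In these works every sample comes from the channel. We know of no earlier result on approximate reconstruction that allows a constant fraction of forged traces together with linearly many adversarial edits. The algorithm of \cite{cp} starts each stretch of its output at a pattern whose density is a large power of $\ep$, and our adversary can erase every occurrence of that pattern.

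Several of our tools are borrowed. Splitting one trace into several independent sparser traces is from \cite[Lemma 17]{bvw}. Alignment by correlating local sums follows \cite{pz,hppz,cp}. Assembling a repeat-free string from its short substrings goes back at least to Ukkonen \cite{ukk}. Building a robust estimator from pairwise tests is the method of Le Cam and Birg\'e (see \cite{birge}), and returning a list when most samples are false is the model of \cite{csv}. Our anchors serve the same purpose as those of \cite{hmpw,cp}, but are constructed differently.

\section{Notation}

For a string $z$, let $z(s,t]:=z_{s+1}\dots z_t$. A \textit{substring} is contiguous and may be empty. We write $\binom zf$ for the number of occurrences of $f$ as a subsequence of $z$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The coefficient $\BC$ is subadditive in each argument and is at most the square root of the product of the two total masses. It does not decrease when both measures pass through the same random map.

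We use $\sum_{j\le R}\binom nj\le(en/R)^R$ for $0<R\le n$. For $x\in\{0,1\}^n$, at most $\binom nj^22^j$ strings $y\in\{0,1\}^n$ have $d_e(x,y)=2j$. Hence
\begin{align}
\#\{y\in\{0,1\}^n:d_e(x,y)=d\}&\le(8/\ep)^d\qquad\text{for }d\ge\ep n,\label{shell}\\
\#\{y\in\{0,1\}^n:d_e(x,y)<2\ep n\}&\le2^{3\lam\ep n}.\label{ball}
\end{align}
By \eqref{ball} and the triangle inequality, a string of any length is at distance less than $\ep n$ from at most $2^{3\lam\ep n}$ strings of length $n$.

We also use the Hanson--Wright inequality \cite{rv} in the following form. If $\xi$ is a vector of independent uniform signs and $A$ is a real matrix with Frobenius norm at most $s$, then
\begin{equation}\label{hw}
\PP\big(|\xi^{\top}A\xi-\operatorname{tr}A|\ge t\big)\le2e^{-ct/s}\qquad\text{for }t\ge s>0.
\end{equation}

Sections \ref{anchors}--\ref{analysis} prove Theorem \ref{separation}. There, $C_0$ is a large absolute constant and
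\begin{gather*}
\rho=p/2,\qquad N=200\lceil(C_0\lam/p)^{200}\rceil,\qquad W=N/100,\qquad b=N^{3/4},\\
k=\lceil10\log_2N\rceil,\qquad m=20\lam+10k,\\
\Gamma=(N/\rho)^{50k}D(3m,\rho/6)^2,\qquad\Theta=(N\Gamma)^3.
\end{gather*}
We use freely that $N$ is larger than any given absolute constant and that $1/\rho$, $\lam$ and $m$ are at most $N^{1/100}$. Since $D(3m,\rho/6)\le(6/\rho)^{3m}$, we have
\begin{equation}\label{room}
e^{-N^{1/10}}\le\frac{\ep}{20\Theta}.
\end{equation}
If $k\le\lam$ then $D(3m,\rho/6)\le D(90\lam,p/12)$, and otherwise $D(3m,\rho/6)\le(12/p)^{90k}$. In both cases $100\Theta\le\Lambda_0$, provided the constant in Theorem \ref{separation} is large.

\section{Sketch of Argument}

The proof has three parts.

The first is a test for a window of length $N$ whose endpoints are known only roughly. Using the pigeonhole principle, we attach to most positions $\tau$ of a random window a nonnegative function that is positive on long substrings ending at $\tau$ and zero on all substrings ending earlier. This function has a bounded unbiased estimator from one trace. Such functions and their mirror images cut out a substring of length $O(\lam+\log N)$ exactly, and a worst-case test can then be applied to it.

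The second part adds up these tests. We split a trace into two interleaved traces, a \textit{clock} and the \textit{data}. Given the source and a short list of corrections, the clock locates each window to within $O(b)$. If $d_e(x,y)=d$, then at least $d/(4N)$ aligned windows disagree, and the data supplies independent evidence from half of them. This gives Theorem \ref{separation}.

The third part deals with the adversary. Making $r$ edits costs only a factor $\exp(O(r\log(n/r)))$ in the error probability of a likelihood test. So a single edited trace still decides correctly between $x$ and a distant competitor. Each trace then gets one vote, which limits the influence of a forged one. The error probability decays exponentially in $d$, which is what is needed to sum over the $(8/\ep)^d$ competitors at distance $d$.

\section{Anchors}\label{anchors}

\begin{lemma}[cf.\ \cite{bvw}]\label{split}
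Let $\theta\in(0,1]$. Give each position of $z$ each of the labels $1,\dots,r$ independently with probability $\theta/r$, and delete the unlabelled positions. The resulting labelled string can be simulated from $\Tr_\theta(z)$ without knowing $z$.
\end{lemma}

\begin{proof}
A position receives some label with probability $\theta'\le\theta$. Keep each bit of the trace with probability $\theta'/\theta$, and draw its label set conditioned on being nonempty.
\end{proof}

For a function $F:\{0,1\}^{\le N}\to\mathbb R$, let $\|F\|_\theta$ be the infimum of $\max|\varphi|$ over all $\varphi$ such that $F(z)=\EE\,\varphi(\Tr_\theta(z))$ for every $z\in\{0,1\}^{\le N}$. When finite, the infimum is attained. This quantity satisfies the triangle inequality, and $\|F\|_1=\max|F|$. Define
$$(F*G)(z):=\sum_{z=z'z''}F(z')G(z'').$$

\begin{lemma}\label{norms}
For $\theta\in(0,1]$ we have
$$\|F_1\cdots F_r\|_\theta\le\prod_i\|F_i\|_{\theta/r}\qquad\text{and}\qquad\|F*G\|_\theta\le\frac{2N}\theta\|F\|_\theta\|G\|_\theta.$$
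The function $z\mapsto\binom zf$ has norm at most $(N/\theta)^{|f|}$. For $0\le a\le N$, the function $z\mapsto|z|-a$ has norm at most $N/\theta$.
\end{lemma}

\begin{proof}
For the product, apply the $r$ estimators to the $r$ independent traces given by Lemma \ref{split}, multiply, and average over the simulation.

For the convolution, let $\varphi,\psi$ be estimators of $F,G$, and put
$$\chi(u):=\varphi(u)\psi(\emptyset)+\sum_{u=u'au''}\varphi(u')\Big(\psi(au'')+\frac{1-\theta}\theta\psi(u'')\Big),$$
where $a$ is a single bit. The first term has mean $F(z)G(\emptyset)$. The term in which $a$ comes from position $t$ of $z$ is present with probability $\theta$, and it contributes $F(z(0,t-1])\,G(z(t-1,|z|])$ to the mean. So $\chi$ estimates $F*G$, and $|\chi|\le(1+N/\theta)\max|\varphi|\max|\psi|$.

For the last two claims, use the estimators $\theta^{-|f|}\binom uf$ and $|u|/\theta-a$.
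\end{proof}

\begin{definition*}
Let $X\in\{0,1\}^N$ and $2k\le\tau\le N-2k$. We call $\tau$ a \textit{left anchor} of $X$ if there is a function $P_\tau\ge0$, with $\|P_\tau\|_\theta\le(N/\theta)^{10k}$ for all $\theta\in(0,1]$, such that
$$P_\tau(X(s,t])=0\ \text{ for }0\le s\le t<\tau,\qquad P_\tau(X(s,\tau])\ge1\ \text{ for }0\le s\le\tau-2k.$$
We call $\tau$ a \textit{right anchor} if there is a function $P'_\tau\ge0$, with the same norm bounds, such that
$$P'_\tau(X(t,e])=0\ \text{ for }\tau<t\le e\le N,\qquad P'_\tau(X(\tau,e])\ge1\ \text{ for }\tau+2k\le e\le N.$$
An \textit{anchor} is a position that is both.
\end{definition*}

\begin{lemma}\label{anchorlikely}
Let $X$ be uniform in $\{0,1\}^N$ and let $2k\le\tau\le N-2k$. Conditionally on $X(0,\tau-2k]$, the probability that $\tau$ is not a left anchor is at most $2^{-k/2}$.
\end{lemma}

\begin{proof}
Put $a=\tau-2k$ and fix $X(0,a]$. Let $\mc A$ be its set of substrings, so $|\mc A|\le N^2$.

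Fix $s\le a$ and let $v=X(s,a]$. For $|f|\le k$, define integer-valued functions recursively by $Q_\emptyset=1$ and
$$Q_f(z):=\binom zf-\sum_{f=f'f'',\ f'\ne\emptyset}\binom v{f'}Q_{f''}(z).$$
The identity $\binom{vz}f=\sum_{f=f'f''}\binom v{f'}\binom z{f''}$ and induction give $Q_f(vz)=\binom zf$. Induction also gives $\|Q_f\|_\theta\le(3N/\theta)^{|f|}$.

Call $f\in\{0,1\}^k$ \textit{separable} if some $Q=\sum_{u\in\{0,1\}^k}c_uQ_u$, with all $c_u\in\{0,\pm1\}$ and $c_f\ne0$, vanishes on $\mc A$. Such a $Q$ has $Q(vf)=c_f=\pm1$ and $\|Q\|_\theta\le(6N/\theta)^k$.

Let $E$ be the set of non-separable $f$. We bound $|E|$ by the pigeonhole argument of Siegel's lemma. For $S\subseteq E$, the function $\sum_{f\in S}Q_f$ takes integer values of size at most $(6N)^k$. So its restriction to $\mc A$ is one of at most $(2(6N)^k+1)^{N^2}\le2^{N^3}$ possibilities. If two different subsets gave the same restriction, subtracting would show that an element of $E$ is separable. Therefore $|E|\le N^3$.

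Now reveal $f=X(a,a+k]$ and $w=X(a+k,\tau]$. Except with probability $(N^4+k)2^{-k}\le2^{-k/2}$, the string $f$ is separable for every $s\le a$, and $w\ne X(r,r+k]$ for all $a<r<a+k$. Assume this, and let $Q^{(s)}$ be the function obtained for $s$. Put
$$F:=\sum_{s=0}^a(Q^{(s)})^2,\qquad G(z):=\binom zw\prod_{i=k+1}^{2k}(|z|-i)^2,\qquad P_\tau:=F*G.$$
Both $F$ and $G$ are nonnegative. Among strings of length at most $2k$, the function $G$ is nonzero only at $w$, where it is at least $1$. We have
$$P_\tau(X(s,t])=\sum_{r=s}^tF(X(s,r])\,G(X(r,t]).$$
Suppose $t<\tau$. A nonzero term needs $r>a$, since $F$ vanishes on $\mc A$. Then $t-r<2k$, so it also needs $X(r,t]=w$, which we excluded. If instead $t=\tau$ and $s\le a$, the term $r=a+k$ is at least $1$. Finally, Lemma \ref{norms} gives
\[\|P_\tau\|_\theta\le\frac{2N}\theta\cdot N\Big(\frac{12N}\theta\Big)^{2k}\Big(\frac{(2k+1)N}\theta\Big)^{3k}\le(N/\theta)^{10k}.\qedhere\]
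\end{proof}

Call $X\in\{0,1\}^N$ \textit{good} if no string of length $m$ occurs at two positions of $X$, and any $m$ consecutive integers in $[2k,N-2k]$ include an anchor.

\begin{lemma}\label{goodlikely}
A uniform $X\in\{0,1\}^N$ is good with probability at least $1-\ep/N^3$.
\end{lemma}

\begin{proof}
A repeat has probability at most $\binom N2 2^{-m}$. Among $m$ consecutive integers, choose $r=\lfloor m/(2k)\rfloor$ candidates spaced $2k$ apart. Whether $\tau$ is a left anchor depends only on $X(0,\tau]$. So, by Lemma \ref{anchorlikely}, any $j$ given candidates all fail to be left anchors with probability at most $2^{-kj/2}$. Reversing the string gives the same bound for right anchors.

If no candidate is an anchor, at least $r/2$ of them fail on the same side. This has probability at most $2\cdot2^r2^{-kr/4}\le2\cdot2^{-m/20}$. The total failure probability is thus at most $N^22^{-m/20}\le\ep/N^3$.
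\end{proof}

\section{Test}

For $X\in\{0,1\}^N$, let $\core(X):=X(2W,N-2W]$. A \textit{cropping} of $X$ is a substring $X(s,e]$ with $0\le s\le W$ and $N-W\le e\le N$.

\begin{lemma}\label{test}
Let $X,Y$ be good, and suppose $\core(X)$ is not a substring of $Y$. There is a function $\varphi$ with $|\varphi|\le\Gamma$ such that $\EE\,\varphi(\Tr_\rho(z))$ is at least $1$ for every cropping $z$ of $X$, and at most $0$ for every substring $z$ of $Y$.
\end{lemma}

\begin{proof}
Suppose every substring of $\core(X)$ of length $m+1$ occurred in $Y$. Two consecutive ones share $m$ bits, and these occur only once in $Y$. So the occurrences would be consecutive, and $\core(X)$ would be a substring of $Y$. Hence some $X(a,a+m+1]$ inside the core does not occur in $Y$.

Choose anchors $\tau\in(a-m,a]$ and $\tau'\in(a+m,a+2m]$ of $X$. The string $w:=X(\tau,\tau']$ has length between $m$ and $3m$, and it is not a substring of $Y$.

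For each substring $v$ of $Y$, we choose $F_v$ with $F_v(w)=0$ and $|F_v(v)|\ge1$. If $|v|\ne|w|$, take $F_v(z)=|z|-|w|$. Otherwise, write $D=D(3m,\rho/6)$, let $\mc E$ be a set attaining the total variation distance between $\Tr_{\rho/6}(v)$ and $\Tr_{\rho/6}(w)$, and take
$$F_v(z)=D\cdot\big(\PP(\Tr_{\rho/6}(z)\in\mc E)-\PP(\Tr_{\rho/6}(w)\in\mc E)\big).$$
In both cases $\|F_v\|_{\rho/6}\le6ND/\rho$. The function $R:=1-\sum_vF_v^2$ equals $1$ at $w$ and is nonpositive on all substrings of $Y$. Define
$$G:=P_\tau*(P'_\tau\,P_{\tau'}\,R)*P'_{\tau'}.$$
On a substring of $Y$, every term of this convolution is nonpositive. On a cropping $X(s,e]$, the terms are
$$P_\tau(X(s,t])\cdot(P'_\tau P_{\tau'}R)(X(t,t'])\cdot P'_{\tau'}(X(t',e]),\qquad s\le t\le t'\le e.$$
For a term to be nonzero, the four anchor functions require, in turn, $t\ge\tau$, $t\le\tau$, $t'\ge\tau'$ and $t'\le\tau'$. The one remaining term is at least $1$. By Lemma \ref{norms},
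$$\|G\|_\rho\le(2N/\rho)^2(N/\rho)^{20k}(3N/\rho)^{20k}\big(1+N^2(6ND/\rho)^2\big)\le\Gamma.$$
Let $\varphi$ be an estimator attaining $\|G\|_\rho$.
\end{proof}

\section{Alignment}

A \textit{clock pattern} $\omega$ marks each positive integer independently with probability $\rho$. Let $g(j)$ be the $j$th marked integer, with $g(0)=0$. The \textit{clock trace} $U$ of $x\in\{0,1\}^n$ consists of the bits $x_{g(j)}$ with $1\le g(j)\le n$. Put
$$J:=\lfloor\rho(N-W)/2\rfloor,\qquad\sigma_i:=g(iJ),\qquad B:=\lfloor|U|/J\rfloor,$$
so that $\sigma_B\le n<\sigma_{B+1}$. \textit{Block $i$} is the interval $(\sigma_i,\sigma_{i+1}]$, and $L_i$ denotes its length. The block is \textit{regular} if
$$|g(iJ+r)-\sigma_i-r/\rho|\le b\qquad\text{for }1\le r\le J.$$
In that case $|L_i-(N-W)/2|\le2b$, and so $0.49N\le L_i\le N/2$.

To check whether block $i$ starts near $s$, we use the correlation
$$Z_i(s):=\sum_{r=1}^J\ \sum_{l:\,|l-s-r/\rho|\le b}(-1)^{U_{iJ+r}+x_l},$$
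which depends only on $x$ and $U$. Block $i$ is \textit{sound} for $(x,\omega)$ if it is regular, $N\le\sigma_i\le n-2N$, and
\begin{equation}\label{corr}
Z_i(\sigma_i)\ge J/2,\qquad Z_i(s)<J/2\ \text{ for all integers $s$ with }2b<|s-\sigma_i|\le4b.
\end{equation}
Block $B$ is never sound. The \textit{record} of $(x,\omega)$ is the set of pairs $(i,\sigma_{i+1})$ over the unsound blocks $i<B$. The \textit{penalty} is
$$K(x,\omega):=\sum_{i\le B\text{ unsound}}(1+L_i/N).$$

\begin{lemma}\label{record}
Suppose $\omega$ and $\wt\omega$ give the same clock trace of $x$ and the same record. Then their block boundaries satisfy $|\sigma_i-\wt\sigma_i|\le4b$ for all $i\le B$.
\end{lemma}

\begin{proof}
We use induction, starting from $\sigma_0=\wt\sigma_0=0$. If block $i<B$ is unsound, the record gives $\sigma_{i+1}=\wt\sigma_{i+1}$. Otherwise it is sound for both patterns. Then $Z_i(\wt\sigma_i)\ge J/2$ and $|\sigma_i-\wt\sigma_i|\le4b$, so \eqref{corr} forces $|\sigma_i-\wt\sigma_i|\le2b$. Both block lengths are within $b$ of $J/\rho$, which completes the step.
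\end{proof}

\begin{lemma}\label{penalty}
If $x$ is uniform and independent of $\omega$, then $\EE\,e^{K(x,\omega)}\le\exp(16+ne^{-N^{1/10}})$.
\end{lemma}

\begin{proof}
Let $K_1$ be the sum of $1+L_i/N$ over the irregular blocks $i<n$. Let $K_2$ count the regular blocks with $N\le\sigma_i\le n-2N$ that violate \eqref{corr}. At most $8$ regular blocks $i\le B$ start outside $[N,n-2N]$. Hence $K\le16+K_1+2K_2$.

The patterns inside different blocks are independent. By Hoeffding's inequality, a block is irregular with probability at most $2N\exp(-\rho^2b^2/N)\le e^{-N^{0.4}}$. Since $L_i$ is a sum of $J$ geometric variables of mean $1/\rho$, we have $\EE\,e^{2L_i/N}\le(1-2/(\rho N))^{-J}\le e^2$. The Cauchy--Schwarz inequality gives
$$\EE\,e^{K_1}\le\big(1+e^2e^{-N^{0.4}/2}\big)^n.$$

Now fix $\omega$, and consider a regular block with $N\le\sigma_i\le n-2N$. For $|s-\sigma_i|\le4b$, the sum $Z_i(s)$ is a quadratic form in the signs $(-1)^{x_l}$. Its matrix has at most $3bJ$ nonzero entries, all equal to $1$. By regularity, the sum of the diagonal entries is $J$ when $s=\sigma_i$ and is $0$ when $|s-\sigma_i|>2b$. As $\sqrt{J/b}\ge cN^{0.12}$, inequality \eqref{hw} and a union bound show that \eqref{corr} fails with probability at most $e^{-N^{0.11}}$.

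This event involves only the bits of $x$ in $[\sigma_i-5b,\sigma_i+N/2+5b]$. List the regular blocks in order and divide them into two alternating classes. Within each class these intervals are disjoint, so the events are independent. Applying Cauchy--Schwarz to the two classes gives $\EE[e^{2K_2}\mid\omega]\le(1+e^4e^{-N^{0.11}})^n$. The lemma follows by multiplying the two estimates.
\end{proof}

\section{Analysis of Alignment and Test}\label{analysis}

We now prove Theorem \ref{separation}. Recall that $\ep n\ge\Lambda_0\ge100\Theta$. Let $\mc T$ be the set of $x\in\{0,1\}^n$ such that
\begin{enumerate}
\item[(T1)] at most $\ep n/(100N)$ of the windows $x(s,s+N]$, $0\le s\le n-N$, are not good;
\item[(T2)] $\EE_\omega\,e^{K(x,\omega)}\le\exp(\ep n/(2\Theta))$.
\end{enumerate}

\begin{lemma}\label{density}
The set $\mc T$ has density at least $1-2e^{-\ep n/\Lambda_0}$.
\end{lemma}

\begin{proof}
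Let $S$ count the windows of a uniform $x$ that are not good. Windows whose starting points are congruent modulo $N$ are independent. H\"older's inequality over the $N$ residue classes and Lemma \ref{goodlikely} give $\EE\,e^{S/N}\le\exp(2\ep n/N^4)$. So (T1) fails with probability at most $\exp(-\ep n/(200N^2))$. By Lemma \ref{penalty}, \eqref{room} and Markov's inequality, (T2) fails with probability at most $\exp(-\ep n/(4\Theta))$.
\end{proof}

Fix $x,y\in\mc T$ with $d:=d_e(x,y)\ge\ep n$, and put $K_0:=d/\Theta\ge100$.

Suppose that $(x,\omega)$ and $(y,\omega')$ have the same clock trace and that both penalties are at most $K_0$. Write $\sigma_i$ and $\sigma'_i$ for their block boundaries. When blocks $i$ and $i+1$ are sound for both, define
$$X_i:=x(\sigma_i-W/2,\ \sigma_i-W/2+N],\qquad Y_i:=y(\sigma'_i-W/2,\ \sigma'_i-W/2+N].$$
Call $i$ \textit{clean} if these windows are defined and both are good. A clean $i$ is \textit{matched} if $\core(X_i)$ is a substring of $Y_i$, and is \textit{informative} otherwise.

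\begin{lemma}\label{informative}
There are at least $d/(4N)$ informative indices.
\end{lemma}

\begin{proof}
Let $I$ be the number of informative indices, and let $I'$ be the number of indices in $[0,B]$ that are not matched. The penalty bounds and (T1) give
$$I'\le I+4K_0+\frac d{50N}.$$

For matched $i$, let $t_i$ be the shift taking $\core(X_i)$, as it sits in $x$, to its copy inside $Y_i$, as it sits in $y$. Then $\gamma_i:=\sigma_i+2W+t_i$ lies in $[\sigma'_i,\sigma'_i+4W]$. Sound blocks are longer than $4W$, so $\gamma_i$ increases along the matched indices.

Suppose $i$ and $i+1$ are both matched. The string $x(\sigma_{i+1}+2W,\sigma_{i+1}+2W+m]$ lies in both cores. Its copy under $t_i$ lies in $Y_i$. Its copy under $t_{i+1}$ is $y(\gamma_{i+1},\gamma_{i+1}+m]$, which also lies in $Y_i$. Since $Y_i$ is good, $t_i=t_{i+1}$. Therefore
$$x(\sigma_i+2W,\sigma_{i+1}+2W]=y(\gamma_i,\gamma_{i+1}].$$
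These pieces are disjoint and in the same order in both strings, so together they form a common subsequence.

The blocks that are sound for $(x,\omega)$ have total length at least $n-K_0N$. For at most $2I'$ of them, $i$ or $i+1$ is not matched, and each has length at most $N/2$. So the common subsequence has length at least $n-N(K_0+I')$. Hence
$$d\le2N(K_0+I')\le2NI+10NK_0+d/25\le2NI+d/2,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{separation}]
Apply Lemma \ref{split} to a $p$-trace with two labels, called clock and data. This does not decrease $\BC$, so it is enough to bound $\BC(\mu,\nu)$, where $\mu$ and $\nu$ are the laws of the labelled strings from $x$ and $y$. The clock labels, extended independently beyond $n$, form a clock pattern.

For a record $a$, let $\mu_a$ be the part of $\mu$ that comes from patterns with record $a$ and penalty at most $K_0$. Define $\nu_{a'}$ in the same way. Such a record is determined by two subsets of an $n$-element set, each of size at most $K_0$. So there are at most $(en/K_0)^{2K_0}$ records. By (T2), the remaining parts of $\mu$ and $\nu$ each have mass at most $e^{-K_0/2}$. Thus
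\begin{equation}\label{decomp}
\BC(\mu,\nu)\le2e^{-K_0/4}+(en/K_0)^{4K_0}\max_{a,a'}\BC(\mu_a,\nu_{a'}).
\end{equation}

Fix $a,a'$. Only clock traces $U$ that are possible under both $\mu_a$ and $\nu_{a'}$ contribute to $\BC(\mu_a,\nu_{a'})$, and we discard the others. For each remaining $U$, fix patterns $\omega$ for $x$ and $\omega'$ for $y$ that produce $U$, have records $a$ and $a'$, and have penalties at most $K_0$. By Lemma \ref{informative}, there is a set $\mc I$ of at least $d/(8N)$ informative indices, all of the same parity.

For $i\in\mc I$, let $\varphi_i$ be the function from Lemma \ref{test} for $(X_i,Y_i)$. Let $u_i$ be the string of data bits that come after clock bit number $iJ$ and no later than clock bit number $(i+2)J$. Then
$$S:=\frac1{|\mc I|}\sum_{i\in\mc I}\varphi_i(u_i)$$
is a function of the labelled string.

Suppose the source is $x$, and condition on any clock pattern $\wt\omega$ with clock trace $U$ and record $a$. The strings $u_i$ are then independent $\rho$-traces of the substrings $x(\wt\sigma_i,\wt\sigma_{i+2}]$. By Lemma \ref{record} and regularity,
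$$|\wt\sigma_i-\sigma_i|\le4b\qquad\text{and}\qquad|\wt\sigma_{i+2}-\sigma_i-(N-W)|\le8b.$$
Since $8b\le W/2$, these substrings are croppings of the $X_i$. So $S$ has conditional mean at least $1$. In the same way, when the source is $y$ and the record is $a'$, the conditional mean is at most $0$.

By Hoeffding's inequality, $\mu_a(S<1/2)$ and $\nu_{a'}(S\ge1/2)$ are both at most $\exp(-d/(64N\Gamma^2))$. Splitting the sum that defines $\BC$ according to whether $S<1/2$, we get
$$\BC(\mu_a,\nu_{a'})\le2\exp\Big(-\frac d{128N\Gamma^2}\Big).$$
Since $\Theta=(N\Gamma)^3$ and $\log(1/\ep)\le N$,
$$4K_0\log(en/K_0)\le\frac{4d}\Theta\log(e\Theta/\ep)\le\frac d{256N\Gamma^2}.$$
Now \eqref{decomp} gives $\BC(\mu,\nu)\le4e^{-K_0/4}\le e^{-K_0/5}\le e^{-d/\Lambda_0}$. Together with Lemma \ref{density}, this proves the theorem.
\end{proof}

\section{Reconstruction Algorithm}\label{algorithm}

We turn to Theorem \ref{main}. From now on, $\Lambda_0$ and $\mc T$ are those given by Theorem \ref{separation} for retention probability $p/2$. Increasing the constant there only weakens that theorem, so we may assume $\Lambda_0\ge1000\lam/p$. Put
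$$h:=\lfloor1/\al\rfloor,\qquad\beta:=\frac{(h+1)\al-1}{(h+1)^2}\in(0,1),\qquad r:=\frac{\ep n}\Lambda,$$
and choose the constants in Theorem \ref{main} so that $\Lambda\ge\Lambda_0^2/\beta$. We may assume $\ep n\ge\Lambda$, since otherwise the claimed failure probability exceeds $1$. Call two strings \textit{far} if their edit distance is at least $\ep n$.

\begin{lemma}\label{margin}
For each far pair $x,y\in\mc T$ there are sets of strings $A_{x,y}$ and $A_{y,x}$, at edit distance more than $2r$ from each other, such that for all $p'\in[p,1]$,
$$\PP\big(\Tr_{p'}(x)\notin A_{x,y}\big)\le\exp\big(-d_e(x,y)/(3\Lambda_0)\big),$$
and the same holds with $x$ and $y$ exchanged.
\end{lemma}

We prove this in the next section. Say that a string \textit{supports $x$ against $y$} if it is within distance $r$ of $A_{x,y}$. No string supports both $x$ against $y$ and $y$ against $x$.

Given $\vec V$, call $y\in\mc T$ \textit{certified} if there is a set $H_y\subseteq\{1,\dots,T\}$ with $|H_y|\ge\al T$ and the following property: for every $z\in\mc T$ far from $y$, all but at most $\beta T$ indices $t\in H_y$ have $V^{(t)}$ supporting $y$ against $z$.

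The algorithm outputs a maximal set of pairwise far certified strings, chosen greedily in lexicographic order.

\section{Analysis of Reconstruction Algorithm}

\begin{proof}[Proof of Lemma \ref{margin}]
Let $d=d_e(x,y)$ and $R=4r$, and let $\mu,\nu$ be the laws of $\Tr_{p/2}(x)$ and $\Tr_{p/2}(y)$. Define
$$A:=\{u:\mu(u)>\nu(u')\text{ for all }u'\text{ with }d_e(u,u')\le R\},$$
and define $A'$ with $\mu$ and $\nu$ exchanged. These two sets are more than $R$ apart, and
$$\mu(A^c)\le\sum_{d_e(u,u')\le R}\sqrt{\mu(u)\nu(u')}.$$
Assign to each pair in this sum a longest common subsequence $w$. For a given $w$, there are at most $2^j\binom nj$ supersequences $u$ with $|u|=|w|+j\le n$. Every occurrence of such a $u$ in $x$ arises by adding $j$ positions to an occurrence of $w$. Since $p/2\le1/2$, it follows that $\mu(u)\le\binom nj\mu(w)$. The same holds for $\nu$. Therefore
$$\mu(A^c)\le\Big(\sum_{j\le R}2^j\binom nj^{3/2}\Big)^2\BC(\mu,\nu)\le(2en/R)^{4R}e^{-d/\Lambda_0}\le e^{-d/(2\Lambda_0)}.$$
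The last step uses $4R\log(2en/R)\le16\ep n(\log\Lambda+\lam)/\Lambda\le\ep n/(2\Lambda_0)$.

It remains to pass from $p/2$ to an unknown $p'$. Draw $\ell\sim\mathrm{Bin}(n,p/2)$, and let $\Phi(u)$ be the subsequence of $u$ on a uniformly random set of $\min(\ell,|u|)$ positions. Define
$$A_{x,y}:=\{u:\PP(\Phi(u)\in A)>1/2\},\qquad A_{y,x}:=\{u:\PP(\Phi(u)\in A')>1/2\}.$$

We can generate $\Phi(u)$ by giving the bits of $u$ independent uniform ranks and keeping the $\ell$ lowest. Inserting or deleting one bit, while keeping the other ranks, changes the result by edit distance at most $2$. So if $d_e(u,u')\le2r$, there is a coupling in which always $d_e(\Phi(u),\Phi(u'))\le R$. If also $u\in A_{x,y}$ and $u'\in A_{y,x}$, then with positive probability $\Phi(u)\in A$ and $\Phi(u')\in A'$, which is impossible. Hence $A_{x,y}$ and $A_{y,x}$ are more than $2r$ apart.

Finally, let $U$ be a $p'$-trace of $x$. Given $\ell$ and the event $|U|\ge\ell$, the string $\Phi(U)$ is the subsequence of $x$ on a uniform set of $\ell$ positions. By Chernoff's bound, $\PP(|U|<\ell)\le2e^{-pn/32}$. So the law of $\Phi(U)$ is within $2e^{-pn/32}$ of $\mu$ in total variation. Markov's inequality gives
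$$\PP(U\notin A_{x,y})\le2\,\PP(\Phi(U)\notin A)\le4e^{-pn/32}+2e^{-d/(2\Lambda_0)}\le e^{-d/(3\Lambda_0)},$$
where we used $\Lambda_0^2\le d\le2n$ and $\Lambda_0\ge1000/p$.
\end{proof}

\begin{lemma}\label{listsize}
For any $\vec V$, a set of pairwise far certified strings has at most $h$ elements.
\end{lemma}

\begin{proof}
Let $y,z$ be far and certified. Each $t\in H_y\cap H_z$ fails to support one of them against the other, so $|H_y\cap H_z|\le2\beta T$. If there were $h+1$ such strings, the union of their sets would have size at least $(h+1)\al T-h(h+1)\beta T>T$.
\end{proof}

\begin{lemma}\label{certified}
Fix $x\in\mc T$ and $T\ge\Lambda$. With probability at least $1-e^{-\ep n}$ over the traces, $x$ is certified for every $(\al,\ep/\Lambda)$-corruption.
\end{lemma}

\begin{proof}
Let $\mc F$ be the event that, for some $y\in\mc T$ far from $x$, more than $\beta T$ of the uncorrupted traces lie outside $A_{x,y}$. By Lemma \ref{margin}, independence and \eqref{shell},
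$$\PP(\mc F)\le\sum_{d\ge\ep n}(8/\ep)^d\,2^T\exp\Big(-\frac{\beta Td}{3\Lambda_0}\Big).$$
Both $\beta T$ and $\beta d$ are at least $\Lambda_0^2$. So each of $d\log(8/\ep)$ and $T\log2$ is at most $\beta Td/(12\Lambda_0)$, and the $d$th term is at most $e^{-2d}$. Thus $\PP(\mc F)\le e^{-\ep n}$.

Suppose $\mc F$ does not occur, and let $\vec V$ be any corruption. Take $H_x=\{t:d_e(U^{(t)},V^{(t)})\le r\}$. If $t\in H_x$ and $U^{(t)}\in A_{x,y}$, then $V^{(t)}$ supports $x$ against $y$. So $x$ is certified.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{listsize}, the output has at most $h$ elements. By Theorem \ref{separation} and Lemma \ref{certified}, the source $x$ lies in $\mc T$ and is certified for every corruption, except with probability at most $2e^{-\ep n/\Lambda_0}+e^{-\ep n}\le3e^{-\ep n/\Lambda}$. In that case, maximality implies that some output string is not far from $x$.
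\end{proof}

\section{Limits on the Corruption}

\begin{proof}[Proof of Theorem \ref{limits}]
Take all $p_t=p$. Choose $\ep_0$ so small that $3\lam\ep\le1/4$ and $2\sqrt\ep/\lam>5\lam\ep$ for all $\ep\le\ep_0$.

(a) Let $h'=\lfloor1/\al\rfloor$. Draw independent uniform strings $x^1,\dots,x^{h'}$, and let $\vec V$ consist of $T/h'$ traces of each. Let the source $x$ be one of these strings, chosen uniformly. Let $U^{(t)}=V^{(t)}$ for the indices belonging to $x$, and let the other $U^{(t)}$ be fresh traces of $x$. Then $x$ and the $U^{(t)}$ have the required law, and $\vec V$ is an $(\al,0)$-corruption. By \eqref{ball}, with probability $1-o(1)$ the $x^i$ are pairwise at distance at least $2\ep n$. A list of fewer than $h'$ strings then misses at least one of them. So $\delta_n\ge1/h'-o(1)\ge\al-o(1)$.

For (b) and (c), we cut $x$ into blocks of a fixed length $L$, leaving any remainder unchanged, and form a string $x^*$ by altering some blocks. For each trace and each block, independently, we take an optimal coupling of the trace of that block of $x$ with the trace of that block of $x^*$. This produces traces $V^{(t)}$ of $x^*$. A block on which the coupling fails costs at most $2L$ edits. Since $T$ and $L$ are fixed, with probability $1-o(1)$ the total cost in every trace is within $o(n)$ of its mean given $x$.

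Suppose that $x^*$ takes at most $2^{n-s}$ values as $x$ ranges over some set of density $1-o(1)$. The law of $\vec V$ given $x$ depends only on $x^*$. By the remark after \eqref{ball}, the decoder succeeds on $\vec V$ with probability at most
\begin{equation}\label{blind}
o(1)+h\,2^{3\lam\ep n-s}.
\end{equation}

(b) Let $u\ne v$ attain $D:=D(\lam/2,p)$, and let $L\le\lam/2$ be their length. With probability $1-o(1)$, the number of blocks equal to $u$ or $v$ is $(1+o(1))2^{1-L}n/L$. Since $2^{1-L}/L\ge2\sqrt\ep/\lam$, this exceeds $s:=\lceil4\lam\ep n\rceil$. Form $x^*$ by setting the first $s$ such blocks to $u$. This map is $2^s$-to-one, so \eqref{blind} tends to $0$. The mean cost per trace is at most $2Ls/D\le(4+o(1))\ep\lam^2n/D$. Hence $\vec V$ is a $(1,\eta)$-corruption with probability $1-o(1)$.

(c) Let $L=\lceil p^{-1/2}\rceil$ and $j=\lfloor\frac14\log_2(1/p)\rfloor$. Call two blocks $z,z'$ equivalent if $\binom zf=\binom{z'}f$ for all $|f|\le j$. For small $p$, the standard count gives at most $(L^j+1)^{2^{j+1}}\le2^{L/4}$ classes. Form $x^*$ by replacing each block with a fixed representative of its class. We may take $s=3n/4-L$, so \eqref{blind} tends to $0$.

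Equivalent blocks give the same probability to each trace of length at most $j$. Their coupling therefore fails with probability at most $\PP(\mathrm{Bin}(L,p)>j)\le(Lp)^{j+1}$. The mean cost per trace is at most $2n(Lp)^{j+1}$, which is at most $\eta n/2$ if $c$ and $p_0$ are small.
\end{proof}

\section{An Application to Coded Trace Reconstruction}\label{coded}

Brakensiek, Li, and Spang \cite{bls} constructed efficient codes of rate close to $1$ that can be recovered from constantly many traces. Chase and Peres \cite{cp} derived the existence of such codes from approximate reconstruction by a packing argument. Packing inside $\mc T$ gives codes that withstand corruption, without any guarantee of efficiency.

\begin{theorem}
Let $p,\ep,\al,\Lambda$ be as in Theorem \ref{main}, and suppose $T\ge\Lambda$ and $\ep n\ge\Lambda$. There are a set $S\subseteq\{0,1\}^n$ with $|S|\ge2^{(1-3\lam\ep)n-1}$ and a decoder that outputs at most $\lfloor1/\al\rfloor$ strings, with the following property. For each $x\in S$, with probability at least $1-e^{-\ep n}$ over $T$ independent $p$-traces of $x$, the output contains $x$ for every $(\al,\ep/\Lambda)$-corruption.
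\end{theorem}

\begin{proof}
Let $S$ be a maximal pairwise far subset of the set $\mc T$ from Section \ref{algorithm}. Since $|\mc T|\ge2^{n-1}$, the size bound follows from \eqref{ball}. The decoder outputs all certified members of $S$, and Lemmas \ref{listsize} and \ref{certified} finish the proof.
\end{proof}

\end{document}
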